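\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Convergence Proof for Distributed Fractional Bayesian Learning
in Adaptive Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Lei, Wen and Hong proposed an algorithm in which networked agents learn
an unknown parameter by fractional Bayesian updates while minimizing a cost that
depends on it. We give a short proof that, almost surely, the beliefs
concentrate on the true parameter and the decisions converge to the true
minimizer. The proof rests on two formulas. The first writes each log-belief
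ratio as a sum of nonnegative divergences plus a convergent term. The second
shows that the decision error, after subtraction of a vanishing sequence,
contracts in the maximum norm. No bound on the iterates, estimate of their
disagreement, or coupling with independent samples is needed, and the stepsize
need not be monotone or of order $1/t$. We also obtain the exact decay exponent
of the beliefs. An example shows that the original rate inequality, which has no
slack in this exponent, is false as printed.
\end{abstract}

\section{Introduction}

\subsection{Backgrounds and Motivations}
Agents who optimize an uncertain cost often learn about it only by observing the
cost of their own decisions. Their beliefs then steer their decisions, and their
decisions determine the law of their data. Yang, Lei, Wen and Hong \cite{YLWH}
proposed a distributed algorithm for this situation and analyzed it through nine
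lemmas and two appendices. The purpose of this paper is to show that the
feedback between learning and optimization can be handled with much less.

\subsection{Problem Formulation and Challenges}
The agents $i\in\mathcal N=\{1,\dots,N\}$ seek the solution $x_*$ of
\begin{equation}\label{problem}
 \min_{x\in\R}\ \frac1N\sum_{i=1}^N J_i(x,\theta_*),
\end{equation}
where $\theta_*$ is an unknown member of a set $\Theta$ with $M$ elements. On
choosing $x$, agent $i$ sees a noisy cost $y_i=J_i(x,\theta_*)+\epsilon_i$. The
density of this observation under a candidate $\theta$ is
$f_i(\cdot|x,\theta)$. Communication takes place on a graph $\mathcal G$ with
weight matrix $W=[w_{ij}]$, whose entries are positive on the edges (loops are
allowed) and zero elsewhere.

There are two obstacles. First, the observations are neither independent nor
identically distributed in time. Second, the individual gradients are unbounded
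and need not vanish at $x_*$, so they keep pulling the agents apart even at the
solution.

\subsection{Related Works}
The closest work is \cite{YLWH}. Its treatment of beliefs follows Huang, Lei and
Hong \cite{HLH}, who build on Wu, Amin and Ozdaglar \cite{WAO}. These papers
show that the beliefs have a limit, deduce that the decisions have one, and then
identify the limits. We keep this order and replace the argument for each step,
as Table~\ref{tab} shows.

The linear recursion for log-belief ratios is standard in social learning
\cite{LJS,NOU}. Centering log-likelihood ratios at their conditional means is a
classical device for adaptively chosen experiments \cite{Chernoff}. Martingale
methods are also used for decentralized adaptive sensing in \cite{Tsil}.

Distributed gradient descent is usually studied through coupled estimates for
the network average and the disagreement \cite{POP,CK}, and \cite{YLWH} takes
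this route. Chen and Sayed \cite{CS}, in a block maximum norm, and Larsson and
Michelusi \cite{LM} instead prove contraction to a fixed point that depends on
the stepsize, and then estimate its distance from the optimum. We borrow the
maximum norm and the linearization of the gradient from these two papers. In
place of the fixed point, which here would move with both the stepsize and the
beliefs, we use an explicit auxiliary sequence. Subtracting such a sequence is
in the spirit of familiar arguments in stochastic approximation
\cite{Tsitsiklis,KY}.

\begin{table}[h]
\centering
\caption{Comparison of the two proofs}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.6cm}|p{7.2cm}|p{5.6cm}|}
\hline
Step & Proof in \cite{YLWH} & This paper\\ \hline
Beliefs converge & Consensus of log-ratios, a supermartingale of ratios, and a
comparison of arithmetic and geometric means & Formula \eqref{logodds}\\ \hline
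Decisions converge & Recursions for the average and the disagreement, a uniform
bound on the iterates, and a consensus rate (Lemmas 4--8, both appendices)
& Formula \eqref{error}\\ \hline
Identification and rate & Quantile coupling with an i.i.d.\ sequence, the strong
law, and summation by parts & Formula \eqref{logodds} again, with continuity of
the divergence\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contribution}
\begin{enumerate}
\item We prove the main result of \cite{YLWH} (Theorems 3 and 4 there), namely
almost sure convergence to $\theta_*$ and $x_*$ together with the decay exponent
of the beliefs. Its Theorems 1 and 2 are recovered on the way. Beyond elementary
analysis, we use only the convergence theorems for finite Markov chains and for
$L^2$-bounded martingales.
\item The proof removes the requirement that the stepsize be $\mathcal O(1/t)$.
\item We correct two points in the printed statements. The rate inequality needs
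an arbitrarily small slack in its exponent (Remark~\ref{rem:rate}), and the
aperiodicity of $W$, used tacitly in \cite{YLWH}, must be assumed.
Section~\ref{sec:ex} gives a counterexample for each.
\end{enumerate}

\section{Algorithm and Assumptions}
Throughout, $\|\cdot\|$ is the maximum norm on $\R^N$ or the matrix norm it
induces, and $\bar u=\frac1N\sum_i u_i$. Dropping the agent index from a scalar
quantity gives the vector of all agents' values.

\subsection{Algorithm Design}
For a probability vector $p$ on $\Theta$, put
$F_i(x,p)=\sum_{\theta}p(\theta)J_i(x,\theta)$, and write $\nabla$ for the
derivative in $x$. The algorithm of \cite{YLWH} starts from fixed decisions
$x_i^{(0)}$ and uniform beliefs $q_i^{(0)}\equiv1/M$. At time $t\ge0$, agent $i$
observes $y_i^{(t)}$ and computes
\begin{align}
 b_i^{(t)}(\theta)&\propto
   f_i(y_i^{(t)}|x_i^{(t)},\theta)^{\alpha^{(t)}}\,q_i^{(t)}(\theta),\label{bup}\\
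 q_i^{(t+1)}(\theta)&\propto\prod_{j} b_j^{(t)}(\theta)^{w_{ij}},\label{qup}\\
 x_i^{(t+1)}&=\sum_{j}w_{ij}\Big[x_j^{(t)}
   -\alpha^{(t)}\nabla F_j(x_j^{(t)},q_j^{(t+1)})\Big],\label{xup}
\end{align}
where $\propto$ denotes normalization over $\theta\in\Theta$. Let $\mathcal F_t$
be generated by all observations before time $t$. Then $x^{(t)}$ is
$\mathcal F_t$-measurable, and the observation model says that $y_i^{(t)}$ has
conditional density $f_i(\cdot|x_i^{(t)},\theta_*)$ given $\mathcal F_t$.
Independence between agents is not required.

\subsection{Assumptions}
\begin{assum}[Bounded Belief]\label{a1}
There is a constant $B$ with
$|\log (f_i(y|x,\theta')/f_i(y|x,\theta''))|\le B$ for all
$i,x,y,\theta',\theta''$, the logarithm being read as $0$ where both densities
vanish. Each $f_i(y|x,\theta)$ is continuous in $x$.
\end{assum}

\begin{assum}[Graph and Weighted Matrix]\label{a2}
$\mathcal G$ is a fixed connected undirected graph, and $W$ is doubly stochastic
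and aperiodic.
\end{assum}

Aperiodicity holds as soon as some $w_{ii}>0$. Given the other conditions, it is
equivalent to $W^k\to\one\one^T/N$, which \cite{YLWH} uses throughout. The
powers of an irreducible aperiodic stochastic matrix converge geometrically to
the matrix whose rows are its stationary distribution \cite[Theorem 4.9]{LP}.
Thus $\|W^k-\one\one^T/N\|\le C\rho^k$ for some $C>0$ and $\rho\in(0,1)$. We use
this only through the following standard consequence (compare
\cite[Lemma 7]{NOP}), once for beliefs and once for decisions.

\begin{lemma}\label{lem:avg}
Let Assumption \ref{a2} hold. If $v^{(0)}=0$, $v^{(t+1)}=W(v^{(t)}+u^{(t)})$ and
$u^{(t)}\to0$, then $v_i^{(T)}=\sum_{t<T}\bar u^{(t)}+o(1)$ for every $i$.
\end{lemma}
\begin{proof}
Since $v^{(T)}=\sum_{k=1}^T W^k u^{(T-k)}$, the difference is at most
$C\sum_{k=1}^T\rho^k\|u^{(T-k)}\|$ in absolute value. This tends to $0$ by
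dominated convergence.
\end{proof}

\begin{assum}[Stepsize Policy]\label{a3}
The deterministic stepsizes satisfy $0<\alpha^{(t)}<1$,
$S_T:=\sum_{t<T}\alpha^{(t)}\to\infty$ and $\sum_t(\alpha^{(t)})^2<\infty$.
\end{assum}

\begin{assum}[Function Properties]\label{a4}
Each $J_i(\cdot,\theta)$ is $\mu$-strongly convex with $L$-Lipschitz derivative,
where $\mu>0$. Equivalently, all difference quotients of
$\nabla J_i(\cdot,\theta)$ lie in $[\mu,L]$.
\end{assum}

Finally, define the log-likelihood ratio and the Kullback--Leibler divergence
\[
 \lambda_i(y,x,\theta)=\log\frac{f_i(y|x,\theta_*)}{f_i(y|x,\theta)},\qquad
 D_i(x,\theta)=\int f_i(y|x,\theta_*)\,\lambda_i(y,x,\theta)\,dy\ \ge0 .
\]
\begin{assum}[Uniqueness of the True Parameter]\label{a5}
For each $\theta\ne\theta_*$, some agent $i$ has $D_i(x,\theta)>0$ for all $x$.
\end{assum}

\section{Convergence Analysis}
The beliefs converge whatever the decisions do, and the decisions converge
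whenever the beliefs do. We prove these two facts and then identify the limits.

\subsection{Belief Convergence}
For $\theta\in\Theta$, set
\[
 \ell_i^{(t)}(\theta)=\log\frac{q_i^{(t)}(\theta_*)}{q_i^{(t)}(\theta)},\qquad
 d^{(t)}(\theta)=\frac1N\sum_{j}D_j(x_j^{(t)},\theta)\ \ge0 .
\]

\begin{lemma}\label{lem:log}
Let Assumptions \ref{a1}--\ref{a3} hold. For each $\theta$ there is a finite
random variable $\xi(\theta)$ such that, almost surely, for every $i$,
\begin{equation}\label{logodds}
 \ell_i^{(T)}(\theta)=\sum_{t<T}\alpha^{(t)}d^{(t)}(\theta)+\xi(\theta)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta$ and put $z_i^{(t)}=\lambda_i(y_i^{(t)},x_i^{(t)},\theta)$. The
normalizing factors in \eqref{bup} and \eqref{qup} cancel in ratios, so
$\ell^{(0)}=0$ and $\ell^{(t+1)}=W(\ell^{(t)}+\alpha^{(t)}z^{(t)})$. As
$\|z^{(t)}\|\le B$ and $\alpha^{(t)}\to0$, Lemma~\ref{lem:avg} gives
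\[
 \ell_i^{(T)}=\sum_{t<T}\alpha^{(t)}d^{(t)}
   +\sum_{t<T}\alpha^{(t)}\big(\bar z^{(t)}-d^{(t)}\big)+o(1).
\]
Since $\E[\bar z^{(t)}|\mathcal F_t]=d^{(t)}$, the second sum is a martingale,
with second moment at most $B^2\sum_t(\alpha^{(t)})^2<\infty$. A martingale
bounded in $L^2$ converges almost surely and in $L^2$
\cite[Section 12.1]{Williams}. Let $\xi(\theta)$ be its limit.
\end{proof}

\begin{theorem}\label{thm:belief}
Let Assumptions \ref{a1}--\ref{a3} hold. Almost surely, all the beliefs
$q_i^{(t)}$ converge to the same probability vector $\tilde q$.
\end{theorem}
\begin{proof}
The sum in \eqref{logodds} has nonnegative terms. Hence
$q_i^{(T)}(\theta)/q_i^{(T)}(\theta_*)=\exp(-\ell_i^{(T)}(\theta))$ has a limit
$\nu(\theta)\in[0,\infty)$ that does not depend on $i$, and $\nu(\theta_*)=1$.
Normalizing gives $q_i^{(T)}\to\nu/\sum_\theta\nu(\theta)$.
\end{proof}

\subsection{Decision Convergence}
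For every probability vector $p$, the difference quotients of
$\nabla F_i(\cdot,p)$ are averages of numbers in $[\mu,L]$, so they lie in
$[\mu,L]$. In particular, $\sum_iF_i(\cdot,p)$ has a unique minimizer $x^*(p)$.
The next statement is deterministic, so it can be applied on each sample path.

\begin{theorem}\label{thm:decision}
Let Assumptions \ref{a2}--\ref{a4} hold. If the probability vectors $q_i^{(t)}$
converge to the same $p$ for all $i$, then the iterates \eqref{xup} satisfy
$x_i^{(t)}\to x^*(p)$ for all $i$.
\end{theorem}
\begin{proof}
Let $\hat x=x^*(p)$ and $g_i=\nabla F_i(\hat x,p)$, so that $\bar g=0$. We
subtract from the error the displacement caused by these constant gradients.
Define
\[
 h^{(0)}=0,\qquad h^{(t+1)}=W(h^{(t)}-\alpha^{(t)}g),\qquad
 e^{(t)}=x^{(t)}-\hat x\one-h^{(t)} .
\]
Lemma~\ref{lem:avg} gives $h^{(t)}\to0$, so it suffices to show $e^{(t)}\to0$.

For some difference quotient $c_j^{(t)}\in[\mu,L]$,
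\[
 \nabla F_j(x_j^{(t)},q_j^{(t+1)})
 =\nabla F_j(\hat x,q_j^{(t+1)})+c_j^{(t)}(x_j^{(t)}-\hat x)
 =g_j+c_j^{(t)}e_j^{(t)}+r_j^{(t)} ,
\]
where $r_j^{(t)}=c_j^{(t)}h_j^{(t)}+\nabla F_j(\hat x,q_j^{(t+1)})-g_j$. Here
$r^{(t)}\to0$, because $h^{(t)}\to0$ and $\nabla F_j(\hat x,\cdot)$ is linear.
Insert this into \eqref{xup} and subtract $\hat x\one=W\hat x\one$ and the
recursion for $h$. The terms in $g$ cancel, leaving
\begin{equation}\label{error}
 e_i^{(t+1)}=\sum_j w_{ij}\Big[\big(1-\alpha^{(t)}c_j^{(t)}\big)e_j^{(t)}
   -\alpha^{(t)}r_j^{(t)}\Big].
\end{equation}
Fix $\varepsilon>0$. For all $t$ beyond some $t_0$ we have $\alpha^{(t)}L\le1$
and $\|r^{(t)}\|\le\mu\varepsilon$. Each row of $W$ is a probability vector, so
for these $t$
\begin{equation}\label{contract}
 \|e^{(t+1)}\|-\varepsilon\le(1-\mu\alpha^{(t)})\big(\|e^{(t)}\|-\varepsilon\big).
\end{equation}
The factors $1-\mu\alpha^{(t)}$, $t\ge t_0$, are nonnegative, and their product
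is $0$ because $S_T\to\infty$. Thus $\limsup_t\|e^{(t)}\|\le\varepsilon$ for
every $\varepsilon>0$.
\end{proof}

\subsection{Convergence to the True Solution}
To pass to the limit in \eqref{logodds} we need one more fact.

\begin{lemma}\label{lem:cont}
Under Assumption \ref{a1}, each $D_i(\cdot,\theta)$ is continuous.
\end{lemma}
\begin{proof}
The two functions $f_i(y|x,\theta_*)\,(B\pm\lambda_i(y,x,\theta))$ are
nonnegative and continuous in $x$ (at a zero of the density, because $\lambda_i$
is bounded). By Fatou's lemma, their integrals $B+D_i$ and $B-D_i$ are both
lower semicontinuous in $x$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a5} hold, and put
$Z(\theta)=\frac1N\sum_jD_j(x_*,\theta)$. Almost surely, for every agent $i$ and
every $\theta\neq\theta_*$,
\begin{equation}\label{main}
 \lim_{t\to\infty}q_i^{(t)}(\theta_*)=1,\qquad
 \lim_{t\to\infty}x_i^{(t)}=x_*,\qquad
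 \lim_{T\to\infty}\frac{\log q_i^{(T)}(\theta)}{S_T}=-Z(\theta)<0 .
\end{equation}
\end{theorem}
\begin{proof}
Fix a sample path on which \eqref{logodds} holds for all $\theta$. By Theorems
\ref{thm:belief} and \ref{thm:decision}, every $x_j^{(t)}$ tends to
$\hat x=x^*(\tilde q)$. For $\theta\ne\theta_*$, Lemma~\ref{lem:cont} and
Assumption~\ref{a5} give
\[
 d^{(t)}(\theta)\to\hat Z(\theta):=\frac1N\sum_jD_j(\hat x,\theta)>0 .
\]
Since $S_T\to\infty$, the weighted means
$S_T^{-1}\sum_{t<T}\alpha^{(t)}d^{(t)}(\theta)$ have the same limit. So
\eqref{logodds} yields $\ell_i^{(T)}(\theta)/S_T\to\hat Z(\theta)$, and hence
$q_i^{(T)}(\theta)\le\exp(-\ell_i^{(T)}(\theta))\to0$. Therefore $\tilde q$ is
the point mass at $\theta_*$, which gives $\hat x=x_*$ and $\hat Z=Z$. The last
limit in \eqref{main} follows from
$\log q_i^{(T)}(\theta)=\log q_i^{(T)}(\theta_*)-\ell_i^{(T)}(\theta)$.
\end{proof}

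\begin{remark}\label{rem:rate}
By \eqref{main}, almost surely, for each $\varepsilon>0$ and all sufficiently
large $T$,
\begin{equation}\label{rate}
 q_i^{(T+1)}(\theta)\le
 \exp\Big(-(Z(\theta)-\varepsilon)\sum_{t=1}^T\alpha^{(t)}\Big),
\end{equation}
and $Z(\theta)$ cannot be replaced by a larger number. Theorem 3 of \cite{YLWH}
prints \eqref{rate} with $\varepsilon=0$. The proof there reaches \eqref{rate}
and then drops $\varepsilon$, although the threshold for $T$ depends on it.
Section~\ref{ex:rate} shows that the version with $\varepsilon=0$ is false. The
analogous result for games \cite[Theorem 3]{HLH} is stated as a limit, like
\eqref{main}.
\end{remark}

\begin{remark}
The proof also covers Gaussian noise, which Assumption~\ref{a1} excludes. That
assumption can be replaced by continuity of the $D_i$ together with
$\sup_t\E\|z^{(t)}\|^2<\infty$. Indeed, the latter bounds the martingale in
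Lemma~\ref{lem:log} and makes $\sum_t\|\alpha^{(t)}z^{(t)}\|^2$ almost surely
finite, so Lemma~\ref{lem:avg} applies. For $N(0,\sigma^2)$ noise,
$D_i=(J_i(x,\theta)-J_i(x,\theta_*))^2/(2\sigma^2)$ is continuous, and the
conditional second moment of $z_i^{(t)}$ is $D_i^2+2D_i$ evaluated at
$x_i^{(t)}$. It remains to bound $x^{(t)}$ by a deterministic constant. For any
fixed $p$, identity \eqref{error} holds whether or not the beliefs converge, with
$\|r^{(t)}\|\le R$ for a deterministic $R$. This bounds $e^{(t)}$ over any finite
initial segment, and \eqref{contract} with $\varepsilon=R/\mu$ bounds it
thereafter.
\end{remark}

\section{Examples}\label{sec:ex}
The following examples justify the two corrections and play no part in the proof.
In both, $N=2$, $\Theta=\{0,1\}$, $\theta_*=0$, and
\[
 J_1(x,\theta)=\tfrac12(x-1)^2+\theta,\qquad
 J_2(x,\theta)=\tfrac12(x+2)^2+\theta,
\]
so $x_*=-1/2$. The noises $\epsilon_i^{(t)}$ are independent with density
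$\frac12e^{-|s|}$. For $\theta=1$ we have
$z_i^{(t)}=|\epsilon_i^{(t)}-1|-|\epsilon_i^{(t)}|\in[-1,1]$ and
$D_i(x,1)=Z=1/e$ for all $x$. Assumptions \ref{a1}, \ref{a4} and \ref{a5}
therefore hold.

\subsection{The Slack in the Rate}\label{ex:rate}
Take $W=\one\one^T/2$ and $\alpha^{(t)}=1/(t+2)$. By \eqref{logodds} and
\eqref{main}, almost surely,
\begin{equation}\label{ratio}
 q_i^{(T+1)}(1)\exp\Big(Z\sum_{t=1}^T\alpha^{(t)}\Big)
 \to\exp\big(-\xi-Z\alpha^{(0)}\big),\qquad
 \xi=\sum_{t\ge0}\alpha^{(t)}(\bar z^{(t)}-Z).
\end{equation}
Fix $n\ge1$. With positive probability, all noises before time $n$ exceed $1$,
and then $\bar z^{(t)}=-1$ for $t<n$. The part of $\xi$ with $t\ge n$ is
independent of this event and has mean zero, so it is nonpositive with positive
probability. When both events occur, $\xi\le-(1+Z)S_n$, and the limit in
\eqref{ratio} is at least $\exp(S_n)>1$.

Thus, with positive probability, \eqref{rate} with $\varepsilon=0$ fails for all
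large $T$. Since $n$ is arbitrary, no deterministic constant factor repairs it.
Formula \eqref{ratio} also shows that $q_i^{(T)}(1)$ has exact order $T^{-1/e}$,
so stepsizes of order $1/t$ need not give the rate $\mathcal O(1/T)$ stated in
\cite[Remark 4]{YLWH}.

\subsection{Periodic Weights}
Take $w_{12}=w_{21}=1$, $w_{11}=w_{22}=0$, $\alpha^{(2k)}=1/(k+2)$ and
$\alpha^{(2k+1)}=1/(2k+5)$. Every assumption except aperiodicity holds, and the
stepsize has order $1/t$. If $x_1^{(2k)}=0$, then \eqref{xup} gives
\[
 x_2^{(2k+1)}=\frac1{k+2},\qquad
 x_1^{(2k+2)}=\frac1{k+2}-\frac1{2k+5}\Big(\frac1{k+2}+2\Big)=0 .
\]
Starting from $x_1^{(0)}=0$, the first agent returns to $0$ at every even time
and does not converge to $x_*$.

\section{Conclusion}
The convergence of distributed fractional Bayesian learning follows from two
applications of one averaging lemma. For the beliefs, it leaves a monotone sum
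and a convergent martingale. For the decisions, it removes the effect of the
differing local gradients and leaves a contraction with a vanishing
perturbation. The first argument holds for any decisions determined by the past
and the second holds path by path, so the feedback between them needs no
separate analysis.

\end{document}
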